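\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear,comma]{natbib}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Ridges and Walls:\\ Sharp Limits for Learning the Density Cluster Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster tree of a density records how the components of its superlevel sets
merge. Guarantees for estimating this tree, including convergence in the merge
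distortion metric, usually rest on uniform control of the density. For a density
on $\R^d$ with $s$ derivatives in $L^p$, such control requires $sp>d$. We
determine how much smoothness the tree itself requires.

We first show that in every dimension $d\ge2$ the tree can be learned if and
only if $sp>1$. Above this threshold one variant of single linkage converges in
merge distortion on all but a vanishing fraction of the sample, even for
densities which are unbounded near every point of their support. At and below
the threshold no algorithm converges, and none is Hartigan consistent.

We then ask what a sample can \emph{certify} about the tree. Shrinking lower
confidence bounds for merge heights exist if and only if $sp>1$, whereas
shrinking upper confidence bounds exist if and only if $sp>d-1$. For $s-d/p<2$
we find the optimal rate of each at a regular saddle, up to constants when
$d\ge3$ and up to a logarithmic factor in the plane. When $d\ge3$, certifying
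that two regions are connected is polynomially cheaper than certifying that they
are separated.
\end{abstract}

\section{Introduction}

Following \citet{hartigan_1975}, the clusters of a density $f$ are the connected
components of the sets $\{f\ge\lambda\}$. They form the \emph{density cluster
tree}, and a hierarchical clustering of a sample may be judged as an estimate of
this tree. \citet{hartigan_1981} asked that distinct clusters be kept apart in
the limit. \citet{eldridge_2015} asked for more: clusters should be connected at
the right level (\emph{minimality}) and separated at the right level
(\emph{separation}). They measured both by the \emph{merge distortion}, the
largest error in the height at which two points merge, and proved convergence of
two algorithms for Lipschitz densities.

What makes this possible is that merge heights are stable under uniform
perturbations of the density. But uniform control is expensive. If $f$ has $s$
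derivatives in $L^p$, it is available only when $sp>d$, a demand which grows with
the dimension. In contrast, every density can be estimated in $L^1$
\citep{devroye_1983}. Where does clustering lie between these extremes? And when
a tree is computed from data, which of its merges and splits can be trusted?

In this paper we answer both questions by identifying the features of a density
which can hide from a sample and still change the large clusters. A narrow spike
ruins a uniform estimate, but does not affect how distant regions merge. To join
two regions one needs a \emph{ridge}, which is thin in $d-1$ directions. To
separate them one needs a \emph{wall}, which is thin in only one. Smoothness
rules out invisible walls when $sp>1$, invisible ridges when $sp>d-1$, and
invisible spikes when $sp>d$. We show that the first two thresholds govern the
cluster tree.

For estimation, the threshold is $sp>1$ in every dimension $d\ge2$. We extend
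merge heights to arbitrary densities, and give one algorithm which converges for
all densities with $sp>1$ once a vanishing fraction of the sample is set aside
(Theorem~\ref{thm:estimate}). A square integrable gradient is therefore enough in
any dimension. When $sp\le1$, every algorithm fails, however the tree of a
discontinuous density is defined (Theorem~\ref{thm:impossible}). In particular,
there is no universally consistent estimator of the cluster tree.

For inference, connectedness and separation part ways
(Theorem~\ref{thm:main}). Lower confidence bounds on a merge height, which
certify that two regions are connected, can approach the truth exactly when
$sp>1$. Upper confidence bounds, which certify that a split is real, can do so
exactly when $sp>d-1$. Thus for $d-1<sp\le d$ there are shrinking confidence
intervals for the height of a saddle, although there are none for the value of
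the density at a given point. We also determine the optimal rates, which differ
from those of uniform estimation even for Lipschitz densities. There, for
$d\ge3$, separation is certified at the rate $n^{-1/(d+2)}$ and connectedness at
the faster rate $n^{-4/(3d+10)}$. Our rates concern regular saddles and classes
with $s-d/p<2$. In the plane a logarithmic gap remains between the upper and
lower bounds.

\paragraph{Previous work.}
\citet{chaudhuri_2010}, \citet{kpotufe_2011} and \citet{chaudhuri_2014} recover
clusters which are thick and are separated by a valley of positive width, and the
last two papers prune false clusters under continuity assumptions.
\citet{wang_2019} obtain optimal estimation rates for H\"older densities, and
\citet{rolle_2024} prove consistency for continuous ones.
\citet{steinwart_2015} allows discontinuous densities, subject to geometric
conditions on their level sets. Our estimation theorem needs neither continuity
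nor such conditions. The algorithm is the generalized single linkage of
\citet{stuetzle_2010}, restricted to a slowly growing set of landmarks. Its
target is built from a kernel on pairs of points, in the spirit of the graphon
cluster tree of \citet{eldridge_2016}.

\citet{kim_2016} showed that the merge distortion between two continuous
densities equals their uniform distance, and built confidence sets for the tree
of a smoothed density. Like the confidence sets of \citet{fasy_2014} for
persistence diagrams of densities, these are derived from uniform confidence
bands. \citet{bariletto_2026} likewise transfer posterior uncertainty from the
density to its clusters. Confidence intervals for a value of the density cannot
benefit from smoothness beyond what was assumed \citep{low_1997}, while $L^2$
confidence balls can \citep{robins_2006}. We know of no earlier optimality theory
for confidence bounds on merge heights.

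Several ideas in our proofs come from elsewhere. The good behavior of Sobolev
functions along most curves, and the smallness of their exceptional sets, are
classical \citep{fuglede_1957,adams_1996}. The diagonal argument in
Theorem~\ref{thm:impossible} is in the tradition of \citet{lecam_1960}. Our lower
bounds use the second moment method of \citet{ingster_1987}. Hiding a ridge is
close to the problem of detecting a path in a noisy lattice, studied by
\citet{arias_2008} using the unpredictable paths of \citet{benjamini_1998} and
\citet{haggstrom_1998}. We give a multiscale construction of this kind which also
hides hypersurfaces.

\section{Preliminaries and definitions}

Throughout, $d\ge2$ and $\X=[0,1]^d$. Densities are functions on $\R^d$ which
vanish outside $\X$, and $X_n$ is a sample of $n$ independent observations from
$f$. An algorithm is \emph{Hartigan consistent} at $f$ if, for any two components
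$A\ne A'$ of a set $\{f\ge\lambda\}$, the smallest empirical clusters containing
$A\cap X_n$ and $A'\cap X_n$ are disjoint with probability tending to one.

\begin{definition}[Merge height]
\label{def:merge}
For a function $g$ and sets $U,V\subset\R^d$, let
$m_g(U,V)=\sup_\gamma\inf_{x\in\gamma}g(x)$, where $\gamma$ ranges over paths
from $U$ to $V$.
\end{definition}

If $f$ is continuous and $U,V$ are single points, this is the merge height of
\citet{eldridge_2015}, since components of open sets are path connected. For
larger sets it is the level above which $U$ and $V$ are separated.

We measure smoothness by finite differences. Let $D_hf=f(\cdot+h)-f$.

\begin{definition}[Smoothness classes]
Let $s>0$, $1\le p\le\infty$ and $r=\lceil s\rceil$. Put
$|f|_{s,p}=\sup_{h\ne0}|h|^{-s}\|D_h^rf\|_p$. We write $\B^{s,p}$ for the set of
densities with $|f|_{s,p}<\infty$, and $\F(R)$ for the set of continuous
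densities with $\|f\|_\infty\le R$ and $|f|_{s,p}\le R$.
\end{definition}

For integer $s$ and $p>1$ these are Sobolev classes. The case $s=p=1$ is bounded
variation, and $p=\infty$ gives the H\"older and Lipschitz classes. The letters
$c,C$ denote positive constants which may change from line to line. They depend
on $d,s,p$ and the norm bound, and on nothing else unless we say so.

Fix a compactly supported orthonormal wavelet basis of $L^2(\R^d)$ with more than
$s+2$ continuous derivatives and vanishing moments. Scales $\ell,w,L\le1$ are
powers of two, except in the appendix. Let $\Pi_\ell$ be the projection at
resolution $\ell$, and write
\[
\Delta_\ell f=\Pi_{\ell/2}f-\Pi_\ell f=\sum_{i\in I_\ell}\beta_i\psi_i,
\qquad a_i=\ell^{-d/2}|\beta_i|.
\]
Each $\psi_i$ is supported in a closed cube $S_i$ of side $C\ell$, and the cubes
of one scale have bounded overlap. We use the following standard facts
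\citep[see][Chapter~4]{gine_2016}. For $f\in\B^{s,p}$,
\begin{equation}
\label{eq:wavelet}
|\Delta_\ell f(x)|\le C\max_{i\in I_\ell:\,x\in S_i}a_i,
\qquad
\|(a_i)_{i\in I_\ell}\|_p\le C\ell^{s-d/p}.
\end{equation}
Moreover $\Pi_\ell f\to f$ almost everywhere \citep{kelly_1994}, and uniformly if
$f$ is continuous. If $f$ is $C^2$, then $\|f-\Pi_\ell f\|_\infty$ and
$\max_{i\in I_\ell}a_i$ are $O(\ell^2)$. We write $\hat f_\ell$ for the estimate
of $\Pi_\ell f$ in which each coefficient is replaced by its empirical version.

\section{Ridges and walls}

In this section we describe the obstacles to learning the tree, and then extend
merge heights to densities which need not be continuous.

\paragraph{Invisible ridges.}
On the line one can certify, with no smoothness bound, that a density has several
modes \citep{donoho_1988}. A simple observation shows that this ends in dimension
two.

\begin{proposition}
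Suppose that a test rejects with probability at most $\alpha$ under every
Lipschitz density whose superlevel sets are all connected. Then it rejects with
probability at most $\alpha$ under every density.
\end{proposition}

\begin{proof}
The rejection probability is continuous in $L^1$, so it suffices to approximate
$\sum_i\lambda_i1_{Q_i}$, where the $Q_i$ are finitely many disjoint closed cubes
in the interior of $\X$. Let $T_i$ be $Q_i$ together with a segment joining it to
the center of $\X$, and put
$g_w(x)=\max_i\lambda_i(1-\operatorname{dist}(x,T_i)/w)_+$. Each superlevel set
of $g_w$ is a union of connected sets through the center. Segments have measure
zero, so $g_w\to\sum_i\lambda_i1_{Q_i}$ in $L^1$ as $w\to0$. Now normalize $g_w$.
\end{proof}

\paragraph{The cost of an obstacle.}
Consider a perturbation of height $\delta$ which extends over a length $L$ in $q$
directions and has width $w\le L$ in the others. Its seminorm is of order
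$\delta/b_q(L,w)$, where
\[
b_q(L,w)=w^{s-(d-q)/p}\,L^{-q/p}.
\]
A spike has $q=0$, a ridge has $q=1$ and a wall has $q=d-1$. When $sp\le d-q$ the
obstacle can be made arbitrarily thin at bounded cost. When $sp>d-q$ a thin
obstacle must be low. For walls, the next lemma turns this heuristic into a
bound: fine details of $f$ are small along a random segment. Let $I_\ell(Q)$ be
the set of $i\in I_\ell$ for which $S_i$ meets $Q$.

\begin{lemma}
\label{lem:segment}
Let $Q,Q'$ be closed cubes of side $L$ which coincide or share a face, and let
$Y\in Q$ and $Y'\in Q'$ be independent and uniform. For $\ell\le L$ and
$1\le t\le\infty$,
\[
\E\sup_{[Y,Y']\cap Q}|\Delta_\ell f|
\le C(\ell/L)^{(d-1)/t}\,\|(a_i)_{i\in I_\ell(Q)}\|_t .
\]
If $f\in\B^{s,p}$ with $sp>1$ and $w\le L$, the sum of the left side over
$\ell\le w$ is at most $Cb_{d-1}(L,w)$.
\end{lemma}

\begin{proof}
Mark $L/\ell+1$ equally spaced points on the segment. Each has density at most
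$(2/L)^d$. If the segment meets $S_i$, a marked point is within $C\ell$ of $S_i$,
and this has probability at most $C(\ell/L)^{d-1}$. For $t<\infty$, bound the
$t$-th power of the supremum by $C^t\sum_ia_i^t$, the sum being over the cubes
$S_i$ which meet $[Y,Y']\cap Q$, and apply Jensen's inequality. The case
$t=\infty$ is immediate. For the last claim take $t=p$, use \eqref{eq:wavelet},
and sum a geometric series.
\end{proof}

\paragraph{Merge heights of arbitrary densities.}
Changing a density on a null set can create a ridge or a wall. For discontinuous
densities we therefore ignore null sets of paths.

\begin{definition}[Essential merge height]
\label{def:essential}
For $x,x'\in\X$ let $W_f(x,x')=\essinf_{t\in[0,1]}f((1-t)x+tx')$, and
\[
m_f(x,x')=\sup_{k\ge0}\ \esssup_{(y_1,\dots,y_k)\in\X^k}\
\min_{0\le j\le k}W_f(y_j,y_{j+1}),
\qquad y_0=x,\quad y_{k+1}=x'.
\]
\end{definition}

If $f=g$ almost everywhere, then $m_f=m_g$ almost everywhere by Fubini's theorem.
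If $f$ is continuous we recover the usual merge height, because two points in a
component of $\{f>\lambda\}$ are joined there by an open set of polygonal paths.

An observation may fall on a spike too narrow to be seen, so we allow a few
observations to be set aside. We also ask the algorithm to report its own merge
heights $\hat m$, whereas \citet{eldridge_2015} mainly read heights off the true
density.

\begin{definition}[Convergence]
\label{def:convergence}
An algorithm \emph{converges} at $f$ if for every $\eta>0$, with probability
tending to one, there is a set $S\subset X_n$ with $|S|\ge(1-\eta)n$ and
\[
\max_{x,x'\in S}|\hat m(x,x')-m_f(x,x')|\le\eta .
\]
\end{definition}

The left side is the merge distortion for the identity correspondence on $S$.

The tree of a smoothed density is not the right object here. Suppose that, up to
normalization, $f\le1$ on a hyperplane through a point $z$, and $f=4$ along the
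normal line through $z$ between two points on opposite sides. Let $f$ be smooth
away from $z$. Near $z$ let it depend only on the direction from $z$, and equal
$4$ outside a thin wedge around the hyperplane. Then $f\in\B^{s,p}$ whenever
$sp<d$. Almost every polygonal path misses $z$, so the two points merge at height
at most $1$. Yet after averaging over balls of any small radius they merge at
height at least $3$.

\section{Convergence of landmark single linkage}

The remedy is to examine so few paths that none of them is exceptional. Let
$w\asymp n^{-1/(4d)}$, and let $N\to\infty$ with $N=n^{o(1)}$.
\begin{enumerate}
\item Draw \emph{landmarks} $Y_1,\dots,Y_N$ independently and uniformly from
$\X$. Give each pair of points the weight $\hat W(x,y)=\min_{[x,y]}\hat f_w$.
\item Join every two landmarks by an edge. Join each observation $x$ to a single
landmark, one which maximizes $\hat W(x,Y_j)$.
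\item The clusters at level $\lambda$ are the sets of observations in the
components formed by the edges of weight at least $\lambda$. Let $\hat m(x,x')$
be the highest level at which $x$ and $x'$ lie in a common component.
\end{enumerate}
The algorithm does not use $s$, $p$ or any bound on $f$.

\begin{theorem}
\label{thm:estimate}
If $sp>1$, landmark single linkage converges at every $f\in\B^{s,p}$.
\end{theorem}

\begin{proof}
Write $W=W_f$, and regard the observations and the landmarks as initial segments
of infinite sequences. Call the smallest weight on a path its \emph{value}.

\emph{Part I: edge weights.} Put
$\rho_n(x,y)=\sum_{\ell\le w}\sup_{[x,y]}|\Delta_\ell f|$. By
Lemma~\ref{lem:segment} with $Q=Q'=\X$,
\begin{equation}
\label{eq:rho}
N^2\,\E\rho_n(Y_1,Y_2)\le CN^2w^{s-1/p}\to0 .
\end{equation}
In particular, for almost every $(x,y)$ the functions $\Pi_\ell f$ converge
uniformly on $[x,y]$. The limit is continuous there, and by Fubini's theorem it
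equals $f$ at both ends and at almost every point between. Hence
\[
|\hat W(x,y)-W(x,y)|\le\rho_n(x,y)+\|\hat f_w-\Pi_wf\|_\infty .
\]
The variances of the coefficients of $\hat f_w$ sum to at most $Cw^{-d}/n$, so
$\E\|\hat f_w-\Pi_wf\|_\infty^2\le Cw^{-2d}/n\to0$. Continuity on segments also
gives, for almost every $(x,y)$, that $W(x,y)\le f(x)$ and that
$W(x,x+t(y-x))\to f(x)$ as $t\to0$. Thus $\esssup_yW(x,y)=f(x)$ for almost every
$x$. It follows that almost surely $m_f(x,x')\le\min\{f(x),f(x')\}$ for all
observations $x,x'$, with equality if $x=x'$.

\emph{Part II: paths.} Almost surely, if $x\ne x'$ are observations or landmarks,
then $m_f(x,x')$ is the supremum of the $W$-values of paths from $x$ to $x'$
through observations and landmarks. Indeed, each tuple of distinct intermediate
vertices has an absolutely continuous law, so it does not exceed the essential
supremum. Disjoint tuples of landmarks are independent and uniform, so they
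approach it. The same argument shows that landmarks suffice as intermediate
vertices.

\emph{Part III: one edge per observation is enough.} Fix a level $\lambda$ and an
index $a$, and let $x$ be an independent uniform point. Consider the graph on
$x,Y_1,\dots,Y_N$ whose edges are the pairs with $W>\lambda$. Say that a vertex
$v\ne Y_a$ \emph{cuts off} another vertex $u$ if $u$ is connected to $Y_a$, but
only through $v$. We claim that the probability that $x$ cuts off one of its
neighbors tends to zero.

A vertex $u$ is cut off by at most one of its neighbors, since a shortest path
from $u$ to $Y_a$ contains only one of them. By exchangeability, the probability
in question is therefore at most the probability that $x$ is itself cut off. If
$x$ is ever joined to $Y_a$ through $k\ge1$ landmarks, then almost surely a set
of $k$-tuples of positive measure joins them. For all large $N$ there are then
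two such paths with disjoint interiors. So almost surely $x$ is cut off for only
finitely many $N$, which proves the claim.

\emph{Part IV: conclusion.} Fix $\eta>0$ and an integer $M$. Let $\lambda(x)$ be
the multiple of $\eta$ in $(f(x)-2\eta,f(x)-\eta]$. Call $x$ \emph{good} if
\begin{enumerate}
\item $f(x)\le M$, and $W(x,Y_a)>\lambda(x)$ for some $a=a(x)\le M$;
\item $\rho_n(x,Y_j)\le\eta$ for all $j\le N$;
\item every $Y_j$ with $j\le N$ and $W(x,Y_j)>\lambda(x)-4\eta$ is connected to
$Y_{a(x)}$ through the first $N$ landmarks by edges with $W>\lambda(x)-4\eta$.
\end{enumerate}
By Part I, the probability that an observation fails the first condition tends to
zero as $M\to\infty$. For fixed $M$, the probability that a uniform point
satisfies the first condition and fails another tends to zero, by \eqref{eq:rho}
and by Part III applied to finitely many levels and indices. The same is then
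true of a point with density $f$. By Markov's inequality, if $M$ is large, then
for all large $n$ at least $(1-\eta)n$ observations are good with probability as
close to one as we like.

With probability tending to one, $|\hat W-W|\le2\eta$ for every pair of landmarks
and for every pair formed by a landmark and a good observation. By Part II we may
also assume that $\hat m(Y_a,Y_{a'})\ge m_f(Y_a,Y_{a'})-3\eta$ for all distinct
$a,a'\le M$. Let $x,x'$ be good. Then $\hat m(x,x')\le m_f(x,x')+2\eta$. The
landmark $Y_j$ chosen for $x$ has $W(x,Y_j)>\lambda(x)-4\eta$, so the third
condition gives $\hat m(x,Y_{a(x)})\ge f(x)-8\eta$, and likewise for $x'$. If
$a(x)\ne a(x')$, Parts I and II give
\[
m_f(Y_{a(x)},Y_{a(x')})\ge\min\{\lambda(x),m_f(x,x'),\lambda(x')\}
\ge m_f(x,x')-2\eta .
\]
In either case, concatenating paths yields $\hat m(x,x')\ge m_f(x,x')-8\eta$.
\end{proof}

The proof excludes only invisible walls. An invisible ridge does no lasting harm,
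since any ridge which counts in Definition~\ref{def:essential} is found
eventually. If walls are cheap as well, a connection can be opened and closed
forever.

\begin{theorem}
\label{thm:impossible}
Let $sp\le1$.
\begin{enumerate}
\item If an algorithm converges at every smooth density, then there is a bounded
$f\in\B^{s,p}$, smooth except at one point, at which it does not converge. This
remains true if $m_f$ is replaced by any other function in
Definition~\ref{def:convergence}.
\item If an algorithm is Hartigan consistent at every smooth density, then there
is a bounded $f\in\B^{s,p}$, smooth except at one point, at which it is not
Hartigan consistent, whatever value $f$ is given at that point.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:impossible}. Together, the two theorems show
that the cluster tree can be learned on $\B^{s,p}$ if and only if $sp>1$.

\section{Confidence bounds for merge heights}

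Convergence does not tell us whether a split seen in a given sample is real. For
this we need confidence bounds. From now on densities are continuous, so that
merge heights have their classical meaning. Fix $R$, a level
$\alpha\in(0,1/2)$, and disjoint closed balls $U,V\subset\X$.

\begin{definition}[Honest bounds]
A statistic $T_n$ is an \emph{honest upper bound} if
$\Pr_f(m_f(U,V)\le T_n)\ge1-\alpha$ for every $f\in\F(R)$. It is an \emph{honest
lower bound} if $\Pr_f(m_f(U,V)\ge T_n)\ge1-\alpha$ for every $f\in\F(R)$.
\end{definition}

An upper bound certifies that $U$ and $V$ are separated at all higher levels, and
so guards against over-segmentation. A lower bound certifies that they are
connected at all lower levels. A bound must be valid on the whole class, but we
judge its accuracy where clusters merge in the ordinary way.

\begin{definition}[Regular saddle]
Let $f$ be $C^2$. The balls $U$ and $V$ \emph{merge at a regular saddle} $z$ if
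$\mu=f(z)>0$ and, for some $c_0>0$, there are
\begin{enumerate}
\item a unit speed path $\gamma$ between their centers, with $\gamma(0)=z$ and
$f(\gamma(t))\ge\mu+c_0t^2$;
\item a compact set $\Omega$ which contains $U$ in its interior and misses $V$,
with $z\in\partial\Omega$ and $f(y)\le\mu-c_0|y-z|^2$ on $\partial\Omega$;
\end{enumerate}
such that near $z$ the set $\Omega$ is a half-space and $\gamma$ is its normal
line.
\end{definition}

This is the familiar picture from Morse theory, in which $U$ and $V$ lie above
their merge height and that level has a single, nondegenerate critical point. It
implies that $m_f(U,V)=\mu$ and $\nabla f(z)=0$. Hence
$|f(x)-f(y)|\le C|x-y|(|y-z|+|x-y|)$, and so
\begin{equation}
\label{eq:saddle}
\begin{aligned}
f(x)&\ge\mu+c_1t^2-C_1|x-\gamma(t)|^2,\\
f(x)&\le\mu-c_1|y-z|^2+C_1|x-y|^2\qquad(y\in\partial\Omega),
\end{aligned}
\end{equation}
with constants depending on $f$.

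To move the merge height by $\delta$, an obstacle must therefore extend over a
length $L\asymp\sqrt\delta$. Solving $b_q(\sqrt\delta,w)=\delta$ gives the width
$w=\delta^{1/s_q}$, where
\[
s_q=\frac{s-(d-q)/p}{1+q/(2p)} .
\]
We assume that $s-d/p<2$. This is equivalent to $s_q<2$, and says that obstacles
can be much thinner than they are long. Define
\[
\eps_n^+=n^{-\frac{s_1}{2s_1+d}}\quad\text{if }sp>d-1,
\qquad
\eps_n^-=n^{-\frac{4s_{d-1}}{(d+6)s_{d-1}+2d+4}}\quad\text{if }sp>1,
\]
and put $\eps_n^+=1$ if $sp\le d-1$ and $\eps_n^-=1$ if $sp\le1$.

\begin{theorem}[Optimal confidence bounds]
\label{thm:main}
Let $s-d/p<2$.
\begin{enumerate}
\item There are an honest upper bound $T_n^+$ and an honest lower bound $T_n^-$
such that, for every $f\in\F(R)$ under which $U$ and $V$ merge at a regular
saddle,
\[
T_n^+\le m_f(U,V)+O_P(\eps_n^+),\qquad T_n^-\ge m_f(U,V)-O_P(\eps_n^-).
\]
\item Let $f$ be any such density which lies in $\F(R')$ for some $R'<R$. If
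$d\ge3$, there is a $c>0$, depending on $f$ and $\alpha$, such that for all large
$n$ every honest upper bound $T$ and every honest lower bound $T'$ satisfy
\[
\Pr\nolimits_f\big(T\ge m_f(U,V)+c\eps_n^+\big)\ge1-2\alpha,
\quad
\Pr\nolimits_f\big(T'\le m_f(U,V)-c\eps_n^-\big)\ge1-2\alpha .
\]
If $d=2$, the same holds with $\eps^\pm_{n\log n}$ in place of $\eps_n^\pm$.
\end{enumerate}
\end{theorem}

For comparison, hiding a single spike shows that an honest bound on a value
$f(x)$ cannot beat the rate $n^{-s_0/(2s_0+d)}$, and cannot shrink at all if
$sp\le d$ \citep[cf.][]{low_1997}. For $p<\infty$ the number $s_q$ increases
strictly with $q$, so $\eps_n^\pm$ are polynomially smaller whenever they tend to
zero. For $d\ge3$ and $sp>1$ the rate $\eps_n^-$ is polynomially smaller than
$\eps_n^+$, even when $p=\infty$. As an example, take $s=1$ and $p=2$. In the
plane, merge heights have honest confidence intervals of length $O_P(n^{-1/7})$.
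In higher dimensions only the lower endpoint can approach the truth.

The first part of the theorem is trivial when $\eps_n^\pm=1$. We prove the
remaining cases in the next two sections, and the second part in
Appendix~\ref{apx:lower}. Both procedures use $s$, $p$ and $R$. Except on an
event of probability $e^{-cn}$, we can extract from $X_n$ three independent
Poisson processes of intensity $\nu f$, where $\nu=n/6$, and we work with these.
On that event, and for small $n$, we report the trivial bounds $R$ and $0$. A
coefficient $\int\psi f$ is estimated by $\nu^{-1}\sum_x\psi(x)$. For an
orthonormal family, the covariance matrix of these estimates is at most $R/\nu$
times the identity.

\section{Certifying separation}

Let $sp>d-1$. Choose scales with $w\ge n^{-1/d}$ and $K=L/w\ge\log^2n$, and put
\[
\delta=C_2\big(b_1(L,w)+(nw^d)^{-1/2}\big)
\]
for a large constant $C_2$. A \emph{cell} is a closed cube of the grid $w\Z^d$.
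Two cells are adjacent if they intersect, and a \emph{string} is a sequence of
$K$ distinct cells in which consecutive cells are adjacent. Distances in this
section are in the maximum norm.

A path on which $f$ is high may pass through cells where $\Pi_wf$ is low. We
first show that it cannot make much progress in this way.

\begin{lemma}
\label{lem:ridge}
Let $f\in\F(R)$, and suppose that $f\ge\lambda$ on a path from $x$ to a point at
distance at least $2L$. Call a cell $Q$ \emph{low} if
$\max_Q\Pi_wf<\lambda-\delta$. Then some string contained in the ball of radius
$2L$ around $x$ has fewer than $K/4$ low cells.
\end{lemma}

\begin{proof}
Let $2\kappa=s-(d-1)/p>0$. Choose $\ell_0<w$ with
$\|f-\Pi_{\ell_0}f\|_\infty\le\delta/2$. For $\ell_0<\ell\le w$ and $i\in I_\ell$,
call $S_i$ \emph{rough} if $a_i>c\delta(\ell/w)^\kappa$. If $c$ is small, then
$|f-\Pi_wf|\le\delta$ outside the rough cubes. If $p=\infty$ and $C_2$ is large,
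there are no rough cubes. Otherwise, by \eqref{eq:wavelet}, they are finite in
number and their side lengths sum to at most
\[
C\sum_{\ell\le w}\ell\cdot\frac{\ell^{sp-d}}{\delta^p(\ell/w)^{\kappa p}}
\le C\delta^{-p}w^{sp-d+1}\le CC_2^{-p}L .
\]

Call a component of the union of the rough cubes \emph{large} if the side lengths
of its cubes sum to some $\Sigma\ge w$, and \emph{small} otherwise. A large
component lies within $Cw$ of a tree of length $C\Sigma$ through the centers of
its cubes, so it meets at most $C\Sigma/w$ cells. For large $C_2$, fewer than
$K/4$ cells meet a large component. A small component has diameter less than $w$,
so any two cells which meet it are adjacent.

Call a cell \emph{usable} if it meets the path and either is not low or meets a
large component. The path is covered by the usable cells and the small
components. These are finitely many closed sets, and the small components are
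pairwise disjoint. Since the path is connected, there is a sequence of distinct,
consecutively adjacent usable cells which starts within $w$ of $x$ and ends
within $w$ of the other endpoint. It has at least $K$ cells, and the first $K$
form the required string.
\end{proof}

This suggests replacing the density estimate by its largest median along nearby
strings:
\[
F(x)=2\delta+\max_{(Q_1,\dots,Q_K)}\ \operatorname*{median}_{1\le j\le K}\
\max_{Q_j}\hat f_w ,
\]
where the strings are contained in the ball of radius $2L$ around $x$. Filters of
this kind are known in image analysis as incomplete path openings
\citep{talbot_2007}. We make no claim about the cost of computing $F$. Its
cluster tree never separates distant points which the true tree connects.

\begin{theorem}
\label{thm:ridge}
With probability tending to one, uniformly over $f\in\F(R)$,
\begin{enumerate}
\item $m_f(A,A')\le m_F(A,A')$ for all sets $A,A'$ at distance at least $4L$;
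\item $F(x)\le3\delta+\max_{|y-x|_\infty\le2L}\Pi_wf(y)$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a cell \emph{noisy} if $|\hat f_w-\Pi_wf|>\delta$ somewhere on it. Only
boundedly many coefficients are involved, so by Chebyshev's inequality this has
probability at most $C/(nw^d\delta^2)\le C/C_2^2$. The event depends only on the
Poisson points within $Cw$ of the cell. Among any $K/4$ cells there are thus $cK$
for which these events are independent. At most $Cn3^{dK}$ strings contain a cell
which can be noisy. The probability that some string has at least $K/4$ noisy
cells is therefore at most $Cn3^{dK}2^K(C/C_2^2)^{cK}$, which tends to zero for
large $C_2$.

Suppose there is no such string. The second claim follows at once. For the first,
let $f\ge\lambda$ on a path from $A$ to $A'$. Each point $x$ of the path is at
distance at least $2L$ from one endpoint. In the string given by
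Lemma~\ref{lem:ridge}, more than half of the cells are neither low nor noisy.
Hence $F(x)\ge\lambda$.
\end{proof}

Now take $L\asymp(\eps_n^+)^{1/2}$ and $w\asymp(\eps_n^+)^{1/s_1}$. Then
$\delta\asymp\eps_n^+$, and $K$ grows as a power of $n$ because $s_1<2$. By the
first claim, $T_n^+=m_F(U,V)$ is honest for large $n$. At a regular saddle every
path from $U$ to $V$ meets $\partial\Omega$. There the second claim,
\eqref{eq:saddle} and $\|f-\Pi_wf\|_\infty=O(w^2)$ give
$F\le\mu+3\delta+O(L^2)$. This proves the assertion about $T_n^+$ in
Theorem~\ref{thm:main}.

\section{Certifying connectedness}

Let $sp>1$ and $w<L$. A wall occupies so many cells that it can be detected from
its total energy, even when no single cell shows it. Call the closed cubes of the
grid $L\Z^d$ in $\X$ \emph{blocks}. A \emph{chain} is a sequence of at least two
distinct blocks in which consecutive blocks share a face. For a block $Q$ put
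$e_\ell(Q)=\sum_{i\in I_\ell(Q)}\beta_i^2$ and
\[
h(Q)=\min_Q\Pi_Lf-C_3\bigg(b_{d-1}(L,w)
+\sum_{w<\ell\le L}\sqrt{\frac{e_\ell(Q)}{\ell L^{d-1}}}\,\bigg),
\]
where $C_3$ is a large constant. The density may fall far below $h(Q)$ inside
$Q$, but not in a way that obstructs passage.

\begin{lemma}
\label{lem:wall}
For $f\in\F(R)$ and any chain $Q_1,\dots,Q_J$, we have
$m_f(Q_1,Q_J)\ge\min_jh(Q_j)$.
\end{lemma}

\begin{proof}
Let $\lambda<\min_jh(Q_j)$, and let $Q,Q'$ be consecutive blocks. Write
$f=\Pi_Lf+\sum_{\ell\le L}\Delta_\ell f$. Apply Lemma~\ref{lem:segment} in each
of the two blocks, with $t=2$ for $\ell>w$ and with its last claim for
$\ell\le w$. By Markov's inequality, if $C_3$ is large, then $f>\lambda$ on
$[Y,Y']$ with probability at least $0.9$.

For a component $A$ of $\{f>\lambda\}$, let $\pi(A)$ and $\pi'(A)$ be the
fractions of $Q$ and $Q'$ which it occupies. We have shown that
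$\sum_A\pi(A)\pi'(A)\ge0.9$. So some $A$ has $\pi(A)\ge0.9$, and then
$\pi'(A)\ge0.8$. Only one component can occupy more than half of a block. The
same $A$ therefore meets every block of the chain.
\end{proof}

To estimate $h(Q)$, let $\hat\beta_i'$ and $\hat\beta_i''$ be computed from the
first two Poisson samples, and put
$\hat e_\ell(Q)=\sum_{i\in I_\ell(Q)}\hat\beta_i'\hat\beta_i''$. Define
$\hat h(Q)$ by replacing $e_\ell(Q)$ with $\hat e_\ell(Q)_+$, and $\Pi_Lf$ with
its estimate from the first sample.

\begin{lemma}
\label{lem:energy}
Let $\sigma=(nw^{1+d/2}L^{d/2-1})^{-1/2}$. For $f\in\F(R)$ and every block $Q$,
$\E(\hat h(Q)-h(Q))^2\le C_4\sigma^2$.
\end{lemma}

\begin{proof}
Fix $\ell$, and write $e=e_\ell(Q)$, $\hat e=\hat e_\ell(Q)$ and
$k=|I_\ell(Q)|\le C(L/\ell)^d$. Then $\hat e$ has mean $e$ and variance at most
$C(e/n+k/n^2)$. We have
\[
\big(\sqrt{\hat e_+}-\sqrt e\big)^2\le\min\{|\hat e-e|,\ (\hat e-e)^2/e\}.
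\]
Use the first bound if $e\le\sqrt k/n$ and the second otherwise. In both cases
the expectation is at most $C\sqrt k/n$. By Minkowski's inequality, the root mean
square error of the sum in $\hat h(Q)$ is at most
\[
C\sum_{w<\ell\le L}(n\ell L^{d-1})^{-1/2}(L/\ell)^{d/4}\le C\sigma .
\]
That of $\min_Q\hat f_L$ is at most $C(nL^d)^{-1/2}\le C\sigma$.
\end{proof}

We use the third sample to select a single chain, which avoids a union bound over
blocks. Let $\tilde h(Q)=\min_Q\hat f_L$, computed from that sample. Among chains
from a block inside $U$ to a block inside $V$, and numbers
$\lambda<\min_j\tilde h(Q_j)$, maximize $\lambda$ subject to
\begin{equation}
\label{eq:chain}
\sum_j\frac{\sigma}{\tilde h(Q_j)-\lambda}\le1 .
\end{equation}
For each $\lambda$ this is a shortest path problem. Let $\hat\lambda$ be the
maximum, and for the selected chain put
\[
T_n^-=\min_j\hat h(Q_j)-\sigma\sqrt{2C_4/\alpha}.
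\]

\begin{theorem}
Let $L\asymp(\eps_n^-)^{1/2}$ and $w\asymp(\eps_n^-)^{1/s_{d-1}}$. Then $T_n^-$
is an honest lower bound for large $n$, and at a regular saddle
$T_n^-\ge\mu-O_P(\eps_n^-)$.
\end{theorem}

\begin{proof}
Condition on the third sample, and let $Q$ minimize $h$ on the selected chain.
By Lemma~\ref{lem:energy} and Chebyshev's inequality, $T_n^-\le h(Q)$ with
probability at least $1-\alpha/2$. Lemma~\ref{lem:wall} gives
$h(Q)\le m_f(U,V)$, which proves honesty.

Now consider a regular saddle, let constants depend on $f$, and write
$\eps=\eps_n^-$. Our choices give $\sigma\asymp b_{d-1}(L,w)\asymp L^2\asymp\eps$.
Also $nL^d\sigma^2=(L/w)^{1+d/2}$ grows as a power of $n$. By Bernstein's
inequality, the third sample therefore satisfies
$\|\hat f_L-\Pi_Lf\|_\infty\le\sigma$ with probability tending to one. Condition
on such a sample. Since $f$ is $C^2$, we have $e_\ell(Q)\le CL^d\ell^4$, and the
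sum in $h(Q)$ is at most $CL^2$. Thus for every block
\[
\tilde h(Q)\ge\min_Qf-C\eps,\qquad h(Q)\ge\tilde h(Q)-C\eps .
\]

The blocks which meet the open $L$-neighborhood of $\gamma$ contain a chain from
a block inside $U$ to a block inside $V$. Each lies within $CL$ of a point
$\gamma(iL)$ with $i\in\Z$, and there are at most $C$ of them for each $i$. By
\eqref{eq:saddle} they satisfy $\tilde h(Q)\ge\mu+ci^2\eps-C\eps$. At
$\lambda=\mu-M\eps$, the sum in \eqref{eq:chain} for this chain is at most
$C\sum_i(M-C+ci^2)^{-1}$, which is less than one for a large constant $M$. Hence
$\hat\lambda\ge\mu-M\eps$.

Finally, for the selected chain and any $t>0$, Chebyshev's inequality and
\eqref{eq:chain} give
\[
\Pr\Big(\min_j\hat h(Q_j)<\hat\lambda-C\eps-t\sigma\Big)
\le\sum_j\frac{C_4\sigma^2}{(\tilde h(Q_j)-\hat\lambda+t\sigma)^2}
\le\frac{C_4}{t}. \qedhere
\]
\end{proof}

This completes the proof of the first part of Theorem~\ref{thm:main}.

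\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:impossible}}
\label{apx:impossible}

Put the origin at the center of $\X$, and write $x=(x_1,x')$. We call $\{x'=0\}$
the axis. Let $F_0(x)=G(x_1)\chi(x')$ be smooth, nonnegative and supported in the
interior of $\X$. Here $\chi\le1$ equals one near $0$ and vanishes for
$|x'|\ge r_0$, with $r_0$ small. The function $G$ has four plateaus of height
$5$, separated by valleys with minima $2$, $4$ and $3$ in this order, and the
middle minimum is at $x_1=0$. Choose small balls $A_1,\dots,A_4$ centered on the
axis, one on each plateau, on which $F_0=5$.

We alternately close and open the connection between $A_2$ and $A_3$. Given small
numbers $r_j\le r_{j-1}/4$, consider the cylinder
\[
\{|x_1|\le r_j,\ |x'|\le2r_{j-1}\}\ \text{ for odd }j,
\qquad
\{|x_1|\le2r_{j-1},\ |x'|\le r_j\}\ \text{ for even }j .
\]
Let $\chi_j$ be a smooth cutoff with values in $[0,1]$ which equals one on this
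cylinder and is supported in its double. Since $d\ge2$, we can arrange
$\|\nabla\chi_j\|_1\le Cr_{j-1}$, and the support has volume at most $Cr_j$. Put
$F_j=(1-\chi_j)F_{j-1}+v_j\chi_j$, where $v_j=1$ for odd $j$ and $v_j=4$ for even
$j$. If $r_1$ is small, the four balls and the two outer valleys are unaffected.

Each step repairs the hole made by the previous one. By induction, for odd $j$ we
have $F_j\le1$ on the hyperplane $x_1=0$, and for even $j$ we have $F_j\ge4$ on
the axis between $A_2$ and $A_3$. The supports shrink to the origin, so $F_j$
converges to a function $F\le5$ which is smooth away from the origin, and
$\|F-F_j\|_1\le Cr_{j+1}$. Moreover
$\|\nabla F_j\|_1\le\|\nabla F_{j-1}\|_1+Cr_{j-1}$ stays bounded. Hence
$\|D_hF\|_1\le C\min\{|h|,1\}$, and so
$\|D_hF\|_p\le C\min\{|h|,1\}^{1/p}\le C|h|^s$. Let $f_j$ and $f$ be the
normalized densities. As $s\le1$, we have $f\in\B^{s,p}$.

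Each $f_j$ is smooth, so the algorithm succeeds on it. Choose $n_j>n_{j-1}$ so
that the behavior described below has probability at least $1-1/j$ for $n_j$
observations from $f_j$. Then choose $r_{j+1}\le1/(jn_j)$. The laws of $n_j$
observations from $f_j$ and from $f$ differ by $O(1/j)$ in total variation, so
the same behavior has probability tending to one under $f$.

For the first part, consider the median of $\hat m(x,x')$ over observations
$x\in A_2$ and $x'\in A_3$, multiplied by $\int F$. The behavior in question is
that, after setting aside $o(n_j)$ observations, all these merge heights are
within $o(1)$ of their values under $f_j$. So nearly all of them, on this scale,
are at most $1+o(1)$ along odd $j$ and at least $4-o(1)$ along even $j$. No fixed
function can be the limit of both.

For the second part, write $A_1A_2|A_3$ for the event that the smallest empirical
clusters containing $(A_1\cup A_2)\cap X_n$ and $A_3\cap X_n$ are disjoint, and
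similarly for other indices. Hartigan consistency at $f_j$ gives $A_1A_2|A_3$ for
odd $j$ and $A_2A_3|A_4$ for even $j$. Now give $F$ any value at the origin. If
$A_2$ and $A_3$ lie in one component of $\{F\ge5/2\}$, consistency at $f$
requires $A_2A_3|A_1$. Once each ball contains an observation, this contradicts
$A_1A_2|A_3$, because clusters which intersect are nested. Otherwise consistency
requires $A_3A_4|A_2$, which contradicts $A_2A_3|A_4$ in the same way. \qed

\subsection{Proof of Theorem~\ref{thm:main}, second part}
\label{apx:lower}

We hide a random ridge or wall at the saddle. Two independent copies of it must
rarely run close together, and we achieve this by bending it at every scale.
Let $q\in\{1,d-1\}$. Fix a smooth $\theta:\R^q\to[0,1]$ which equals one on
$[0,1]^q$ and is supported in $[-1,2]^q$. For $K=2^J\ge2$ put
\[
B=\begin{cases}
1&\text{if }d\ge3,\ q=1,\\
K^{d-2}&\text{if }d\ge3,\ q=d-1,\\
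\log^2K&\text{if }d=2.
\end{cases}
\]

\begin{lemma}
\label{lem:sheet}
Let $\tau,M>0$. There is a random smooth $H:\R^q\to\R^{d-q}$ with $|H|\le\tau K$,
whose derivatives of orders $1,\dots,r$ are bounded by $C$, with the following
property. For any fixed continuous $H'$, the volume $Z$ of the set of
$u\in[-K/2,K/2]^q$ with $|H(u)-H'(u)|\le M$ satisfies
\[
\E e^{tZ}\le e^{CtB}\qquad\text{whenever }0\le tB\le c .
\]
The constants depend on $\tau$ and $M$, but not on $K$.
\end{lemma}

\begin{proof}
Translate the cube to $[0,K]^q$. Let $\xi_{j,b}$ be independent and uniform in
$[-1,1]^{d-q}$, and put
\[
H(u)=\sum_{j=0}^J\tau_j2^j\sum_{b\in\Z^q}\xi_{j,b}\,\theta(2^{-j}u-b).
\]
In the three cases defining $B$, take $\tau_j$ to be a small constant times
$2^{-j/(2d)}$, $2^{-(J-j)/(2d)}$ and $1/(J+1)$, respectively. Then $\sum_j\tau_j$
is small, which gives the bounds on $H$ and its derivatives.

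Let $\G_j$ be generated by the $\xi_{i,b}$ with $i\ge j$, and put
$Z_j=\E[Z\mid\G_j]$. Thus $Z_0=Z$ and $Z_{J+1}=\E Z$. Let $1\le j\le J+1$. For
each $u$ there is a $b$ with $\theta(2^{1-j}u-b)=1$. Integrating over
$\xi_{j-1,b}$ gives
\[
\Pr\big(|H(u)-H'(u)|\le M\mid\G_j\big)\le C(\tau_{j-1}2^j)^{-(d-q)} .
\]
So a dyadic cube of side $2^j$ contributes at most
$B_j=C2^{j(2q-d)}\tau_{j-1}^{-(d-q)}$ to $Z_j$, and in particular
$Z_{J+1}\le B_{J+1}$. A unit cube contributes at most $B_0=1$ to $Z_0$. Our
choice of the $\tau_j$ gives $\sum_{j=0}^{J+1}B_j\le CB$.

Given $\G_{j+1}$, the contribution of a cube of side $2^j$ to $Z_j$ depends only
on the variables $\xi_{j,b}$ attached to that cube and its neighbors. The cubes
thus fall into $k=3^q$ classes, within each of which the contributions are
independent. If $0\le Y\le B_j$ and $tB_j\le1$, then
$\E e^{tY}\le\exp(t(1+tB_j)\E Y)$. H\"older's inequality over the classes gives
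\[
\E[e^{tZ_j}\mid\G_{j+1}]\le\exp\big(t(1+ktB_j)Z_{j+1}\big)
\qquad\text{if }ktB_j\le1 .
\]
Iterate with $t_0=t$ and $t_{j+1}=t_j(1+kt_jB_j)$. If $kt\sum_jB_j\le1/4$, then
$t_j\le2t$ for all $j$ by induction. Hence $\E e^{tZ}\le e^{2tB_{J+1}}$.
\end{proof}

\paragraph{The perturbation.}
Constants may now depend on $f$ and $\alpha$. Take orthonormal coordinates
$(u,v)\in\R^q\times\R^{d-q}$ centered at the saddle. For upper bounds, $q=1$, the
$u$-axis follows $\gamma$, and we use the upper signs below. For lower bounds,
$q=d-1$, the $u$-plane follows $\partial\Omega$, and we use the lower signs. By
\eqref{eq:saddle}, near the saddle
\begin{equation}
\label{eq:local}
\pm(f(u,v)-\mu)\ge c_1|u|^2-C_1|v|^2 .
\end{equation}
Fix $\tau>0$ with $16C_1\tau^2\le c_1/64$. Let $L$ be small, let $K=L/w$ be a
large power of two, and put $\delta=8C_1\tau^2L^2$.

Let $\chi:\R^{d-q}\to[0,1]$ be a mollified indicator of a large cube of integer
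side, equal to one on $[-3^q,3^q]^{d-q}$. Then
$\int\chi(y)e^{2\pi iy_1}\,dy=0$. Take $H$ from Lemma~\ref{lem:sheet}, with $M$
the diameter of the support of $\chi$. Let $\Lambda:\R^q\to[0,1]$ be smooth,
equal to one on $[-\frac14,\frac14]^q$ and supported in $[-\frac12,\frac12]^q$.
Finally, for independent fair bits $\zeta_b$, define the random phase
$\phi(u)=\frac12\sum_{b\in\Z^q}\zeta_b\theta(u-b)$. Our perturbation is
\[
g(u,v)=\pm\delta\,\Lambda(u/L)\,\chi(y)\cos\big(2\pi(y_1-\phi(u/w))\big),
\qquad y=v/w-H(u/w).
\]
It integrates to zero. Given $H$, it also has mean zero at every point. Indeed,
$\theta(u/w-b)=1$ for some $b$, and flipping $\zeta_b$ changes the sign of
$g(u,v)$.

We have $|g|\le\delta$, the derivatives of $g$ of order $r$ are at most
$C\delta w^{-r}$, and its support has volume at most $CL^qw^{d-q}$. Therefore
\[
\|D_h^rg\|_p\le C\delta\min\{1,|h|/w\}^r(L^qw^{d-q})^{1/p}
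\le\frac{C\delta}{b_q(L,w)}\,|h|^s .
\]
For small $L$ we have $f\ge\mu/2\ge\delta$ on the support of $g$. So
$f+g\in\F(R)$ provided that
\begin{equation}
\label{eq:budget}
\delta\le c\,b_q(L,w).
\end{equation}

\paragraph{The merge height moves.}
On the graph of $\Gamma(u)=w\big(H(u/w)+\phi(u/w)e_1\big)$ we have
$g=\pm\delta\Lambda(u/L)$. For large $K$ we have $|\Gamma|\le2\tau L$, so that
$C_1|\Gamma|^2\le\delta/2$. Near the saddle, replace the flat piece $v=0$ of
$\gamma$ or $\partial\Omega$ by the graph $v=\Lambda(2u/L)\Gamma(u)$. On this
graph, \eqref{eq:local} gives
\[
\pm(f+g-\mu)\ge
\begin{cases}
\delta-\delta/2&\text{if }|u|_\infty\le L/8,\\
c_1L^2/64-\delta/2-\delta&\text{otherwise.}
\end{cases}
\]
Both expressions are at least $\delta/2$. For small $L$ the same bound holds on
the rest of $\gamma$ or $\partial\Omega$. The deformed path still joins $U$ to
$V$, and the deformed boundary still separates them. Hence
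\begin{equation}
\label{eq:move}
\pm\big(m_{f+g}(U,V)-\mu\big)\ge\delta/2 .
\end{equation}

\paragraph{The sample does not notice.}
Let $P$ be the law of the sample under $f$, and let $\bar P$ be its law under
$f+g$, averaged over $g$. With $g'$ an independent copy of $g$, built from $H'$,
\[
1+\chi^2(\bar P,P)=\E\Big(1+\int\frac{gg'}f\Big)^n
\le\E\exp\Big(n\int\frac{gg'}f\Big).
\]
Condition on $H$, $H'$ and $g'$. Split the integral according to the unit lattice
cube $D$ which contains $u/w$. The product $gg'$ vanishes unless
$|H(u/w)-H'(u/w)|\le M$. So the term for $D$ has mean zero and absolute value at
most $C\delta^2w^dZ(D)$, where $Z(D)\le1$ is the contribution of $D$ to $Z$. The
terms fall into $3^q$ classes of independent variables. Hoeffding's lemma and
H\"older's inequality bound the conditional expectation by
$\exp(C(n\delta^2w^d)^2Z)$. By Lemma~\ref{lem:sheet}, the total variation
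distance between $P$ and $\bar P$ is at most $\alpha$ provided that
\begin{equation}
\label{eq:invisible}
n\delta^2w^d\sqrt B\le c .
\end{equation}
By \eqref{eq:move}, an honest bound $T$ satisfies $\pm(T-\mu)\ge\delta/2$ with
$\bar P$-probability at least $1-\alpha$. It then does so with $P$-probability at
least $1-2\alpha$.

\paragraph{Choice of scales.}
It remains to satisfy \eqref{eq:budget} and \eqref{eq:invisible}. If $sp\le d-q$,
then $b_q(L,w)\ge1$, so \eqref{eq:budget} holds for a fixed small $L$. For each
$n$, \eqref{eq:invisible} holds once $w$ is small. Thus $\delta$ can be taken
independent of $n$.

If $sp>d-q$, then \eqref{eq:budget} holds when $w$ is a large constant times
$\delta^{1/s_q}$. We enlarge $w$ by a factor of at most two to make $K$ a power
of two. Since $s_q<2$, the ratio $K$ is a positive power of $1/\delta$, up to
constants. Condition \eqref{eq:invisible} becomes
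\[
n\delta^{2+d/s_1}\le c,
\qquad
n\delta^{2+\frac{d+2}{2s_{d-1}}+\frac{d-2}4}\le c,
\qquad
n\delta^{2+2/s_1}\log(1/\delta)\le c
\]
for ridges with $d\ge3$, for walls with $d\ge3$, and for $d=2$, respectively.
These hold when $\delta$ is a small constant times $\eps_n^+$, $\eps_n^-$ and
$\eps^\pm_{n\log n}$, respectively. \qed

\end{document}
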